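\documentclass{elsarticle}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{referencetheorem}{Theorem}
\renewcommand{\thereferencetheorem}{\Alph{referencetheorem}}
\theoremstyle{definition}\newtheorem*{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\n}[1]{\left\| #1 \right\|}
\newcommand{\br}[1]{\left( #1 \right)}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{On the necessity of uniform smoothness for greedy approximation in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Banach space with modulus of smoothness of power type $q$, the Weak
Chebyshev Greedy Algorithm (WCGA) converges if its weakness sequence satisfies
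$\sum t_n^p=\infty$, where $p=q/(q-1)$. An example in $\ell_q$ shows that this
condition is sharp. We prove a converse that holds in every separable
infinite-dimensional Banach space $X$ and for every deterministic algorithm that
selects dictionary elements by weak maximization of linear functionals.
Let $q$ be the supremum of the power types of smoothness of equivalent norms
on $X$. If $q>1$, then for any such algorithm and any weakness sequence there are
a dictionary and an element of its closed convex hull for which, in some
realization, the error after $n$ steps is at least
$c(1+\sum_{k\le n}t_k^p)^{-1/p}$ for all $n$. The constant $c$ is absolute, and
the WCGA attains this order whenever the norm of $X$ has power type $q$.
If $X$ is not superreflexive, then no such algorithm converges with
$t_n\to0$, and none has a guaranteed rate even with $t_n=1$.
We also show that convergence of the generalized Approximate WCGA with summable
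errors characterizes smoothness of power type up to isomorphism, and we describe
the spaces in which it converges with a constant weakness parameter $t<1$ and
arbitrary errors tending to zero.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{introduction}

The subject of this paper is the geometry that a Banach space must have for
greedy approximation to succeed in it. Our starting point is the Weak Chebyshev
Greedy Algorithm (WCGA) of V.\,N.~Temlyakov~\cite{T01}, together with its version
with computational errors, the generalized Approximate WCGA (gAWCGA) of
A.\,V.~Dereventsov~\cite{Der}. The known theorems derive convergence of these
algorithms from smoothness of the space. We prove theorems in the opposite
direction.

Throughout, $X$ is a real, separable, infinite-dimensional Banach space with
closed unit ball $B_X$ and unit sphere $S_X$. A dictionary is a symmetric set
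$\D\subset S_X$ with dense linear span, and $A_1(\D)$ is its closed convex hull.
A weakness sequence is any sequence $\{t_n\}_{n=1}^\infty$ in $[0,1]$.
The non-negative numbers $t'_n,\delta_n,\delta'_n,\eta_n,\eta'_n$ below are called
the errors.

\begin{definition}{\bf(gAWCGA)}
Given $f\in X$, let $f_0=f$. Step $n\ge1$ consists of three choices:
\begin{enumerate}
\item a functional $F_{n-1}\in B_{X^*}$ with
$F_{n-1}(f_{n-1})\ge(1-\delta_{n-1})\n{f_{n-1}}-\delta'_{n-1}$;
\item an element $\phi_n\in\D$ with
$F_{n-1}(\phi_n)\ge t_n\sup_{g\in\D}F_{n-1}(g)-t'_n$;
\item a remainder $f_n\in f+\Phi_n$ with $\n{f_n}\le(1+\eta_n)E_n+\eta'_n$, where
\begin{equation}\label{En}
\Phi_n=\spn\{\phi_1,\dots,\phi_n\},\qquad E_n=\dist(f,\Phi_n).
\end{equation}
\end{enumerate}
\end{definition}

The WCGA is the case of zero errors. The algorithm converges in $X$ if
$f_n\to0$ for every dictionary, every element and every realization, that is,
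every infinite sequence of admissible choices.

Conditions that are necessary and sufficient for convergence in all spaces with a
given power type of smoothness were found in~\cite{T01} for the WCGA and
in~\cite{Der} for the gAWCGA. As explained in~\cite{Der}, necessity there means
that a counterexample exists in some space of the class, namely in $\ell_q$.
This leaves open what is necessary in a given space. It also leaves open whether
a different norm, or a different choice of the functionals $F_n$, could do better.
For a constant weakness sequence renorming does help: Dilworth, Kutzarova and
Temlyakov~\cite{DKT} made the WCGA converge in every separable reflexive space in
this way. To cover all such modifications we remove every restriction on the
functionals.

\begin{definition}{\bf(Greedy method)}
A greedy method in $X$ is an arbitrary map that assigns a functional
$F_n\in X^*$ to each finite sequence $(f,\phi_1,\dots,\phi_n)$, $n\ge0$, of
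elements of $X$. A realization of the method for a weakness sequence $\{t_n\}$,
a dictionary $\D$ and an element $f$ is a sequence $\{\phi_n\}_{n=1}^\infty$ in
$\D$ such that
\begin{equation}\label{selection}
F_{n-1}(\phi_n)\ge t_n\sup_{g\in\D}F_{n-1}(g),\qquad n\ge1.
\end{equation}
Its error is the number $E_n$ from~\eqref{En}. The method converges with
$\{t_n\}$ if $E_n\to0$ for all $\D$, all $f$ and all realizations.
\end{definition}

A method may be designed for the given space and weakness sequence, and it may
use unlimited computation. Since the error is $E_n$, our lower bounds apply to
every way of forming an approximant from the selected elements. Once their
auxiliary choices are fixed, the WCGA, the Weak Dual Greedy Algorithm and the
Weak Greedy Algorithm with Free Relaxation (see~\cite{T25}) are greedy methods,
and they remain so when run in an equivalent norm. Algorithms that examine the
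dictionary by other means, such as the X-Greedy Algorithm, are not covered.

Our main goal is a lower bound for all greedy methods, in every space and for
every weakness sequence. It is stated in section~\ref{results} as
Theorem~\ref{main} and proved in section~\ref{proof_main}. It has the same form
as Temlyakov's upper bound for the WCGA, with the exponent given by the supremum
of the power types of smoothness of equivalent norms.

The usual way to carry an example from $\ell_q$ to a general space is the
Maurey--Pisier theorem~\cite{MP}. It yields exponents determined by Rademacher
type; see Ivanov and Kadets~\cite{IK} for lower bounds of this kind for the best
approximation by convex combinations of $n$ points. That route is not sufficient
here, because a space of type $2$ need not have any equivalent uniformly smooth
norm~\cite{James}. We use instead a statement about vectors chosen successively
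from subspaces of bounded codimension (Proposition~\ref{blocked}).
The best smoothness of an equivalent norm is known to govern online learning
(see Srebro, Sridharan and Tewari~\cite{SST}), where a random martingale is itself
a hard instance. In our problem all selections must come from one fixed
dictionary, and their whole linear span must stay away from $f$.

Our second goal, reached in section~\ref{proof_errors}, is to characterize the
spaces in which the gAWCGA tolerates summable or vanishing errors.
We also extend the example from~\cite{Der} of a smooth norm on $\ell_1$ for which
the WCGA diverges: for a constant weakness parameter $t<1$, every greedy method
fails to converge in every space with non-separable dual.

\section{Convergence of greedy algorithms in a given Banach space}\label{results}

The modulus of smoothness of $X$ is
\[
\rho(u)=\sup_{x,y\in S_X}\frac{\n{x+uy}+\n{x-uy}}{2}-1 .
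\]
For $1<q\le2$ let $\mathcal P_q$ be the class of spaces with $\rho(u)=O(u^q)$.
Let $q(X)$ be the supremum of those $q$ for which $X$ is isomorphic to a space
in $\mathcal P_q$, with $q(X)=1$ if there are none, and define $p(X)$ by
\[
\frac1{p(X)}+\frac1{q(X)}=1 .
\]
Thus $2\le p(X)\le\infty$. By Pisier's renorming theorem~\cite{P75},
$p(X)<\infty$ exactly when $X$ is superreflexive.

We first quote the two direct theorems. The first is from~\cite{T01}; see
also~\cite[Corollary~2.1 and Theorem~3.1]{T25}.

\begin{referencetheorem}\label{thmA}
Let $X\in\mathcal P_q$ and $p=q/(q-1)$. If $\sum t_n^p=\infty$, then the WCGA
converges in $X$. For any weakness sequence and any $f\in A_1(\D)$ it satisfies
\[
E_n\le C(X,q)\Big(1+\sum_{k=1}^n t_k^p\Big)^{-1/p}.
\]
Both statements remain true if the elements of $\D$ only satisfy $\n{g}\le1$.
\end{referencetheorem}

By the last sentence, every space isomorphic to a space in $\mathcal P_q$ has a
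greedy method with these two properties: the WCGA run in a suitable equivalent
norm. The second theorem is~\cite[Corollary~2.3]{Der}.

\begin{referencetheorem}\label{thmB}
Let $1<q\le2$, $p=q/(q-1)$, and let the five error sequences be summable.
The gAWCGA converges in all spaces of the class $\mathcal P_q$ if and only if
$\sum t_n^p=\infty$.
\end{referencetheorem}

Our main result is the following.

\begin{theorem}\label{main}
Let $p=p(X)$ and $c=1/1600$. Fix any greedy method in $X$ and any weakness
sequence $\{t_n\}$. In each of the following cases there are a dictionary $\D$,
an element $f\in A_1(\D)$ and a realization for which the stated inequality holds
for all $n\ge1$.
\begin{enumerate}
\item[(i)] If $p<\infty$, then
\[
E_n\ge c\Big(1+\sum_{k=1}^n t_k^p\Big)^{-1/p}.
\]
\item[(ii)] If $p=\infty$ and $t_n\to0$, then $E_n\ge c$.
\item[(iii)] If $p=\infty$ and $\{\omega_n\}$ is a prescribed sequence in $(0,1]$
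tending to zero, then $E_n\ge c\,\omega_n$.
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{thmA} and~\ref{thmB}, this gives an exact criterion
in each space whose power type of smoothness cannot be improved by renorming.

\begin{corollary}
Let $X\in\mathcal P_q$ with $q=q(X)$, let $p=p(X)$, and fix summable error
sequences. For any weakness sequence the following are equivalent:
$\sum t_n^p=\infty$; the gAWCGA converges in $X$; the WCGA converges in $X$;
some greedy method converges in $X$. Moreover, the worst-case error of the WCGA
over all $\D$ and $f\in A_1(\D)$ is of exact order
$(1+\sum_{k\le n}t_k^p)^{-1/p}$, and no greedy method improves on this order.
\end{corollary}

In a general superreflexive space a convergent method exists if
$\sum t_n^r=\infty$ for some $r>p(X)$, and none exists if
$\sum t_n^{p(X)}<\infty$. In particular, the critical exponent for $t_n=n^{-a}$ is
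always $a=1/p(X)$. When the supremum $q(X)$ is not attained, we do not decide the
sequences that lie between these two conditions.

\begin{corollary}
The following are equivalent:
\begin{enumerate}
\item[(a)] $X$ is superreflexive;
\item[(b)] some greedy method converges in $X$ with some weakness sequence
tending to zero;
\item[(c)] for some greedy method with $t_n=1$ we have $E_n\to0$ uniformly over
all dictionaries $\D$, all $f\in A_1(\D)$ and all realizations.
\end{enumerate}
\end{corollary}

Indeed, (a) implies (b) and (c) by Theorem~\ref{thmA}, and the converses are
parts (ii) and (iii) of Theorem~\ref{main}.

By Maurey's lemma~\cite{P81}, in a space of type $2$ every $f\in A_1(\D)$ can be
approximated within $Cn^{-1/2}$ by a combination of $n$ elements of $\D$.
Applying Theorem~\ref{main} to James's non-reflexive space of type
$2$~\cite{James}, we find that greedy approximation can be arbitrarily slower
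than best $n$-term approximation.

\begin{corollary}
There is a space in which the best $n$-term approximation error on $A_1(\D)$ is
$O(n^{-1/2})$ uniformly over all dictionaries, while no greedy method guarantees
any rate on $A_1(\D)$, even with $t_n=1$.
\end{corollary}

If errors are allowed, convergence also forces the power type of smoothness to be
attained. This gives an exact converse of Theorem~\ref{thmB}.

\begin{theorem}\label{inverse}
Let $1<q\le2$ and $p=q/(q-1)$. The space $X$ is isomorphic to a space in
$\mathcal P_q$ if and only if it has an equivalent norm in which the gAWCGA
converges whenever the errors are summable and $\sum t_n^p=\infty$.
\end{theorem}

Constant weakness sequences require less. Recall that $X^*$ is locally uniformly
rotund if the conditions $F\in S_{X^*}$, $H_k\in B_{X^*}$ and $\n{F+H_k}\to2$
imply $\n{F-H_k}\to0$.

\begin{theorem}\label{constant}
Let $t_n=t\in(0,1)$ for all $n$.
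\begin{enumerate}
\item[(i)] Some greedy method converges in $X$ if and only if $X^*$ is separable.
\item[(ii)] The gAWCGA converges in $X$ for all error sequences tending to zero if
and only if $X^*$ is locally uniformly rotund.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{main}}\label{proof_main}

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric random signs, and
put
\[
a_k=\sup\Big(\mathbb E\Big\|\sum_{i=1}^k\varepsilon_ix_i\Big\|^2\Big)^{1/2},
\]
where the supremum is over all functions
$x_i=x_i(\varepsilon_1,\dots,\varepsilon_{i-1})$ with values in $B_X$.
The sequence $\{a_k\}$ is non-decreasing. We use the following theorem of
Pisier~\cite[Section~3]{P75}; see also~\cite[Sections~4 and~5]{SST}.

\begin{referencetheorem}\label{pisier}
If $1/2\le\theta<1$ and $a_k=O(k^\theta)$, then $q(X)\ge1/\theta$.
\end{referencetheorem}

\begin{definition}
A \emph{rule} $Y$ of length $m$ assigns to each $n\le m$ and each
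$u_1,\dots,u_{n-1}\in B_X$ a closed subspace $Y_n(u_1,\dots,u_{n-1})\subset X$ of
codimension at most $K$, where $K<\infty$ depends only on the rule.
A sequence $u_1,\dots,u_m\in B_X$ \emph{obeys} the rule if
$u_n\in Y_n(u_1,\dots,u_{n-1})$ for all $n$.
A vector $s\in(0,\infty)^m$ is \emph{blocked} by the rule if for no obeying
sequence is there an $F\in B_{X^*}$ with
\[
F(u_n)\ge s_n,\qquad n=1,\dots,m.
\]
We call $s$ blocked if it is blocked by some rule.
\end{definition}

It is enough to define a rule on initial segments that obey it; elsewhere we take
$Y_n=X$. A blocked vector stays blocked if its entries are increased or new
entries are appended.

Rules are strategies in a variant of the asymptotic games of Maurey, Milman and
Tomczak-Jaegermann~\cite{MMT}. Without the common bound $K$ on the codimensions,
such games describe asymptotic smoothness (see~\cite{Causey}). With this bound
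they detect uniform smoothness, as the next statement shows.

\begin{proposition}\label{blocked}
If $s\in(0,\infty)^m$ and $\n{s}_{p(X)}<1$, then $s$ is not blocked.
\end{proposition}

We need two lemmas. The first is a weighted analogue of the submultiplicativity
of the Szlenk index (see~\cite{Lancien}).

\begin{lemma}\label{substitution}
Let $s=(s_1,\dots,s_m)$ and $s'=(s'_1,\dots,s'_l)$ be blocked, and let $i\le m$.
Then the vector obtained from $s$ by replacing the entry $s_i$ with the $l$
entries $s_is'_1,\dots,s_is'_l$ is blocked.
\end{lemma}

\begin{proof}
Let $Y$ block $s$ and let $Y'$ block $s'$. If $v_1,\dots,v_l$ obeys $Y'$, then the
compact convex set $\{(F(v_j))_{j\le l}:F\in B_{X^*}\}$ does not meet
$s'+[0,\infty)^l$. Strict separation gives numbers $\alpha_j\ge0$ with
\[
\Big\|\sum_{j=1}^l\alpha_jv_j\Big\|<\sum_{j=1}^l\alpha_js'_j=1 .
\]
Fix such numbers for each obeying sequence.

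Define a rule for sequences $u_1,\dots,u_{i-1},v_1,\dots,v_l,u_{i+1},\dots,u_m$ as
follows. The first $i-1$ vectors must obey $Y$. Next we require
\[
v_j\in Y_i(u_1,\dots,u_{i-1})\cap Y'_j(v_1,\dots,v_{j-1}),\qquad j\le l.
\]
We then put $u_i=\sum_j\alpha_jv_j\in B_X\cap Y_i(u_1,\dots,u_{i-1})$ and continue
with $Y$. Thus $u_1,\dots,u_m$ obeys $Y$. If $F(v_j)\ge s_is'_j$ for all $j$, then
$F(u_i)\ge s_i$. Hence the new rule blocks the new vector.
\end{proof}

\begin{lemma}\label{upper}
Let $2<r<\infty$, and suppose that some blocked vector $s$ satisfies
$\n{s}_r<1$. Then there is a constant $C$ with the following property.
For every $m$ there is a rule of length $m$ such that every obeying sequence
satisfies
\begin{equation}\label{upper_estimate}
\Big\|\sum_{n=1}^m\lambda_nu_n\Big\|
\le Cm^{1/2-1/r}\Big(\sum_{n=1}^m\lambda_n^2\Big)^{1/2}
\quad\text{for all }\lambda_1,\dots,\lambda_m\ge0.
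\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the least entry of $s$, and put $\beta_j=j^{-1/r}/\mu$.
We claim that the vector of length $j$ with all entries $\beta_j$ is blocked.
This is clear if $\beta_j>1$. Otherwise start with $s$ and, as long as some entry
exceeds $\beta_j$, apply Lemma~\ref{substitution} to that entry with $s'=s$.
The process stops because all entries of $s$ are less than $1$. It never increases
the sum of the $r$-th powers of the entries, and it ends with a blocked vector
whose entries lie in $[\mu\beta_j,\beta_j]$. The length of this vector is therefore
at most $(\mu\beta_j)^{-r}=j$, which proves the claim.

Let $Y^j$ be a rule given by the claim. Define a rule of length $m$ by requiring
\[
u_n\in Y^j_l(u_{n_1},\dots,u_{n_{l-1}})
\quad\text{for all } l\le j\le m \text{ and } n_1<\dots<n_{l-1}<n .
\]
The number of these conditions is bounded in terms of $m$, so this is a rule.
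Every subsequence of length $j$ of an obeying sequence obeys $Y^j$.
Hence, for any $F\in B_{X^*}$, the $j$-th largest of the numbers $F(u_n)$ is less
than $\beta_j$. The Cauchy--Schwarz inequality gives
\[
F\Big(\sum_{n=1}^m\lambda_nu_n\Big)
\le\Big(\sum_{j=1}^m\beta_j^2\Big)^{1/2}\Big(\sum_{n=1}^m\lambda_n^2\Big)^{1/2},
\]
and~\eqref{upper_estimate} follows with $C=\mu^{-1}(1-2/r)^{-1/2}$.
\end{proof}

We now apply~\eqref{upper_estimate} to long blocks of a martingale. A block of
length $L$ is typically within $O(\sqrt L)$ of any subspace of bounded codimension
chosen before the block begins. The resulting recursion is in the spirit of the
three-space argument of Enflo, Lindenstrauss and Pisier~\cite{ELP}.

\begin{proof}[Proof of Proposition~\ref{blocked}]
Let $p=p(X)$. Suppose first that $p=2$, and take a rule of length $m$ with
codimensions at most $K$. By Dvoretzky's theorem there is a subspace of dimension
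$K+m$ with a Euclidean norm $|\cdot|$ such that $\n{s}_2|x|\le\n{x}\le|x|$ on it.
In this subspace we can choose successively an orthonormal sequence
$u_1,\dots,u_m$ that obeys the rule. The functional
$\sum\alpha_nu_n\mapsto\sum\alpha_ns_n$ has norm at most $1$, and its Hahn--Banach
extension shows that the rule does not block $s$.

Now let $2<p\le\infty$, and suppose that $s$ is blocked. Choose $r\in(2,p)$ with
$\n{s}_r<1$, and then $\theta$ with
\[
1/2<1-1/r<\theta<1-1/p .
\]
Let $C$ be given by Lemma~\ref{upper}. The length of $s$ plays no further role,
and we now let $m\ge2$ be an integer with $Cm^{1-1/r}\le m^\theta$. Let $Y$ be the
rule of length $m$ from that lemma, with codimensions at most $K$.

Consider a sum $\sum_{i\le mL}\varepsilon_ix_i$ as in the definition of $a_{mL}$,
and its blocks
\[
U_n=\sum_{i=(n-1)L+1}^{nL}\varepsilon_ix_i,\qquad n=1,\dots,m .
\]
Conditioning on the first $(n-1)L$ signs gives $\mathbb E\n{U_n}^2\le a_L^2$.

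We construct a random sequence $u_1,\dots,u_m$ that obeys $Y$, with $u_n$
depending only on the first $nL$ signs. Given $u_1,\dots,u_{n-1}$, let
$Z=Y_n(u_1,\dots,u_{n-1})$. An Auerbach basis of $X/Z$ provides functionals
$H_1,\dots,H_K\in B_{X^*}$, depending only on the first $(n-1)L$ signs, such that
$\dist(x,Z)\le\sum_l|H_l(x)|$ for all $x$. Choose $V_n\in Z$ with
$\n{U_n-V_n}\le2\dist(U_n,Z)$, and write $V_n=\n{V_n}u_n$ with $u_n\in B_X\cap Z$.
Scalar martingale differences are orthogonal, so $\mathbb E\,H_l(U_n)^2\le L$.
Consequently
\[
\br{\mathbb E\n{U_n-V_n}^2}^{1/2}\le2K\sqrt L .
\]
Apply~\eqref{upper_estimate} pointwise with $\lambda_n=\n{V_n}$, and take
$L_2$-norms. We obtain
\[
a_{mL}\le Cm^{1-1/r}\big(a_L+2K\sqrt L\big)+2Km\sqrt L\le m^\theta a_L+C'\sqrt L,
\]
where $C'$ does not depend on $L$. For $L=m^i$ this gives
\[
m^{-(i+1)\theta}a_{m^{i+1}}\le m^{-i\theta}a_{m^i}+C'm^{i(1/2-\theta)} .
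\]
Since $\theta>1/2$, the numbers $m^{-i\theta}a_{m^i}$ are bounded. By
monotonicity $a_k=O(k^\theta)$, and Theorem~\ref{pisier} yields
$1-1/p=1/q(X)\le\theta$. This contradicts the choice of $\theta$.
\end{proof}

Proposition~\ref{blocked} provides inequalities $F(u_n)\ge s_n$. To control a
linear span we need equalities. We use Mazur's classical construction: for each
subspace $V\subset X$ of finite dimension $d$, fix a closed subspace $V^{\#}$ of
codimension at most $5^d$ such that
\begin{equation}\label{mazur}
\n{x}\le2\n{x+y}\qquad\text{for all }x\in V,\ y\in V^{\#}.
\end{equation}
One can take the common kernel of norming functionals of the points of a
$1/2$-net in the unit sphere of $V$.

\begin{lemma}\label{exact}
Let $V\subset X$ be finite-dimensional, let $s\in(0,\infty)^m$ satisfy
$\n{s}_{p(X)}<1$, and put $\kappa=\min_ns_n/(8m)$. For every rule $Y$ of length $m$
there is an obeying sequence $u_1,\dots,u_m$ with the following property.
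For any $z_1,\dots,z_m$ of norm at most $\kappa$ there is an $R\in X^*$ such that
\[
\n{R}\le8,\qquad R|_V=0,\qquad R(u_n+z_n)=s_n\quad(n\le m).
\]
\end{lemma}

\begin{proof}
Let $\mu=\min_ns_n$, take an integer $M\ge4m/\mu$, and let
$Q=\{1/M,2/M,\dots,1\}$. Consider the rule that requires $v_n$ to belong to all
the subspaces
\begin{gather*}
\br{V+\spn\{v_1,\dots,v_k\}}^{\#},\qquad 0\le k<n,\\
Y_n(\lambda_1v_1,\dots,\lambda_{n-1}v_{n-1}),\qquad
\lambda_1,\dots,\lambda_{n-1}\in Q .
\end{gather*}
By Proposition~\ref{blocked} there are an obeying sequence $v_1,\dots,v_m$ and an
$F\in B_{X^*}$ with $F(v_n)\ge s_n$ for all $n$. Let $\lambda_n$ be the least
element of $Q$ that is not smaller than $s_n/F(v_n)$, and put $u_n=\lambda_nv_n$.
Then $u_1,\dots,u_m$ obeys $Y$, and
\[
0\le F(u_n)-s_n\le1/M,\qquad \n{u_n}\ge\mu .
\]

Let $y=x+\sum_{n\le m}\alpha_nu_n$ with $x\in V$. By~\eqref{mazur}, each partial sum
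$x+\sum_{n\le k}\alpha_nu_n$, $0\le k\le m$, has norm at most $2\n{y}$. Hence
$\n{y-x}\le3\n{y}$ and $\sum_n|\alpha_n|\le4m\n{y}/\mu$. It follows that
\[
\Big|\sum_n\alpha_ns_n\Big|\le|F(y-x)|+\frac1M\sum_n|\alpha_n|\le4\n{y},
\qquad
\Big\|\sum_n\alpha_nz_n\Big\|\le\frac{\n{y}}2 .
\]
Therefore $|\sum_n\alpha_ns_n|\le8\n{x+\sum_n\alpha_n(u_n+z_n)}$ for all $x\in V$
and all $\alpha_n$. The Hahn--Banach theorem gives $R$.
\end{proof}

We now build the dictionary while the method runs, in the manner of the resisting
oracles of Nemirovski and Yudin~\cite{NY}. Each new element contains a component
on which all functionals used so far vanish. These components allow us to keep a
functional $\Lambda$ of controlled norm that equals $1$ at $f$ and vanishes on all
selected elements.

\begin{proposition}\label{construction}
Let $p=p(X)$, let $0=N_0<N_1<\cdots$ be integers, and put
$I_i=\{N_{i-1}+1,\dots,N_i\}$. Let $\{t_n\}$ be a weakness sequence, and let
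$b_i>0$ satisfy $b_i\ge\n{(t_n)_{n\in I_i}}_p$. Assume that $b_i\to0$ or
$b_i\to\infty$. Then for every greedy method there are a dictionary $\D$, an
element $f\in A_1(\D)$ and a realization such that
\begin{equation}\label{block_bound}
E_n\ge\Big(4+262\sum_{i=1}^jb_i\Big)^{-1}\qquad\text{for all }j\ge1,\ n\in I_j .
\end{equation}
\end{proposition}

\begin{proof}
Write $H_n=F_{n-1}$ for the functional used at step $n$. We may assume that the
method never produces the zero functional, since for that functional every
element of $\D$ satisfies~\eqref{selection}. Put $\sigma_n=1+1/n$, and choose
$\tau_n\in(0,1]$ with
\[
\tau_n\ge\min\{1,3t_n\},\qquad \n{(\tau_n)_{n\in I_i}}_p<4b_i .
\]
Fix $f$ with $\n{f}=1/4$ and a dense sequence $\{y_i\}$ in $X$. We normalize
vectors by the following observation. Every line through a point $x\in B_X$ meets
$S_X$, and if $\n{x}<1$, it meets $S_X$ at two points with $x$ between them.

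We construct a growing finite set $\Gamma\subset S_X$, the elements $\phi_n$, and
numbers $h_n>0$. From the moment step $k$ is completed, we shall have
$\phi_k\in\pm\Gamma$ and
\begin{equation}\label{inv1}
H_k(\phi_k)=\tau_kh_k,\qquad \sigma_k|H_k(f)|\le h_k,\qquad
|H_k(g)|\le h_k\ \text{ for all }g\in\Gamma .
\end{equation}
The steps $n\in I_i$ form stage $i$. Between the stages we shall also have a
functional $\Lambda$ with
\begin{equation}\label{inv2}
\Lambda(f)=1,\qquad \Lambda(g)=0\ \text{ for all }g\in\Gamma .
\end{equation}
Initially $\Gamma$ is empty and $\n{\Lambda}=4$.

\smallskip\noindent\emph{The steps of stage $i$.}
Fix a subspace $W\subset\ker\Lambda$ of dimension $N_i+1$. With $\Gamma$ as it is
at the start of the stage, put
\[
V=\spn\br{\{f\}\cup\Gamma\cup W},\qquad
s_n=\frac{\sigma_n\tau_n}{8b_i}\quad(n\in I_i).
\]
Then $\n{s}_p<1$. Let $\kappa<1$ be the number from Lemma~\ref{exact}.

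Suppose that the steps before $n\in I_i$ are completed, so that $H_n$ is known.
Put
\[
Y_n=\ker\Lambda\cap\ker H_1\cap\dots\cap\ker H_n .
\]
We describe step $n$ for an arbitrary $u_n\in B_X\cap Y_n$; these vectors will be
specified afterwards.

If $H_n(f)\ne0$, let $z_n=0$. If $H_n(f)=0$, then $H_n$ does not vanish on
$\ker\Lambda$, because $X=\ker\Lambda\oplus\mathbb Rf$. In that case take
$z_n\in\ker\Lambda$ with $H_n(z_n)\ne0$, so small that
\[
\n{z_n}\le\kappa,\qquad |H_k(z_n)|\le(1-\sigma_n/\sigma_k)h_k\quad(k<n).
\]
The vector $\sigma_n\tau_nf+(u_n+z_n)/4$ lies in $B_X$, and $W\cap Y_n\ne\{0\}$.
Hence there is a $w_n\in W\cap Y_n$ for which
\[
g_n=\sigma_n\tau_nf+\tfrac14(u_n+z_n)+w_n
\]
has norm $1$. For $k<n$ we have
\[
|H_k(g_n)|\le\sigma_n|H_k(f)|+|H_k(z_n)|\le h_k .
\]
By the choice of $z_n$ we also have $H_n(g_n)\ne0$ and
$|H_n(g_n)|\ge\sigma_n\tau_n|H_n(f)|$. Add $g_n$ to $\Gamma$, let $\phi_n$ maximize
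$H_n$ over the finite set $\pm\Gamma$, and put $h_n=H_n(\phi_n)/\tau_n$. Then
$h_n>0$, and~\eqref{inv1} holds for all $k\le n$.

Fix the choices of $z_n$, $w_n$ and $\phi_n$ for all possible vectors $u_k$,
$k\in I_i$, $k\le n$. Then $Y_n$ becomes a function of the preceding vectors $u_k$
of this stage, and its codimension is at most $N_i+1$. So $(Y_n)_{n\in I_i}$ is a
rule. Run the stage with the sequence $(u_n)_{n\in I_i}$ that Lemma~\ref{exact}
provides for this rule, and let $R$ be the functional from that lemma for the
resulting vectors $z_n$. Since $R$ vanishes on $V$, and $\Lambda$ vanishes at
$u_n$, $z_n$ and $w_n$, we have
\[
(\Lambda-32b_iR)(g_n)=\sigma_n\tau_n-8b_is_n=0,\qquad n\in I_i .
\]
Replace $\Lambda$ by $\Lambda-32b_iR$. This restores~\eqref{inv2} and increases
$\n{\Lambda}$ by at most $256b_i$.

\smallskip\noindent\emph{The end of stage $i$.}
We add a few more vectors, to ensure that the final set has dense span and that
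$f\in A_1(\D)$. With the new $\Lambda$, let
\[
Z=\ker\Lambda\cap\ker H_1\cap\dots\cap\ker H_{N_i}.
\]
Add to $\Gamma$ a unit vector $e_i\in Z$. Add also a unit vector of the form
\begin{equation}\label{filler}
\epsilon\br{y_i-\Lambda(y_i)f}+\lambda e_i,
\end{equation}
where $\epsilon>0$ is so small that~\eqref{inv1} is preserved. Both vectors lie
in $\ker\Lambda$.

If $b_i\ge1$, we do one thing more. Let $V'=\spn(\{f\}\cup\Gamma)$, and take a unit
vector $v_i\in Z\cap(V')^{\#}$. By~\eqref{mazur}, $\dist(v_i,V')\ge1/3$, so there
is an $R'\in X^*$ with $\n{R'}\le3$, $R'|_{V'}=0$ and $R'(v_i)=1$. Add to $\Gamma$
the two unit vectors of the form
\begin{equation}\label{pair}
f+\frac{v_i}{2b_i}+\lambda e_i,
\end{equation}
and replace $\Lambda$ by $\Lambda-2b_iR'$. For $k\le N_i$ the functional $H_k$ takes
the value $H_k(f)$ at these two vectors, and the new $\Lambda$ vanishes at them.
Thus~\eqref{inv1} and~\eqref{inv2} hold, and $\n{\Lambda}$ has increased by at
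most $6b_i$.

\smallskip\noindent\emph{The dictionary.}
After stage $j$ we have $\n{\Lambda}\le4+262\sum_{i\le j}b_i$, $\Lambda(f)=1$, and
$\Lambda=0$ on $\Phi_{N_j}$. This gives~\eqref{block_bound}. Let $\Gamma_\infty$ be
the union of all the sets $\Gamma$. It remains to define $\D$ and to
check~\eqref{selection}.

If $b_i\to\infty$, let $\D=\pm\Gamma_\infty$. By~\eqref{pair},
$f+v_i/(2b_i)\in A_1(\D)$ for large $i$, and so $f\in A_1(\D)$.
Condition~\eqref{selection} follows from~\eqref{inv1} and $\tau_n\ge t_n$.

If $b_i\to0$, then $t_n\to0$. Choose $i$ such that $t_n\le1/3$ for $n>N_i$, and let
$g'$ and $g''$ be the two unit vectors of the form $f+\lambda e_i$; for them
$|\lambda|\le5/4$. Put $\D=\pm(\Gamma_\infty\cup\{g',g''\})$, so that
$f\in A_1(\D)$. For $n\le N_i$ we have $H_n(e_i)=0$, and hence
$\sup_{\D}H_n\le h_n$. For $n>N_i$, condition~\eqref{inv1} gives
$\sup_{\D}H_n\le3h_n$, while $\tau_n\ge3t_n$. So~\eqref{selection} holds for
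all $n$.

In both cases the closed span of $\D$ contains $f$ and all $e_i$.
By~\eqref{filler} it contains all $y_i$. Thus $\D$ is a dictionary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We apply Proposition~\ref{construction} with suitable $I_i$ and $b_i$.

(i) Let $T_n=(1+\sum_{k\le n}t_k^p)^{1/p}$ and
$J_i=\{n\ge1:2^{i-1}\le T_n<2^i\}$. Since $T_1<2$ and $T_n\le T_{n+1}<2T_n$, the
non-empty sets among these are consecutive intervals $J_1,J_2,\dots$, and
$\n{(t_n)_{n\in J_i}}_p\le2^i$.

If $T_n\to\infty$, take $I_i=J_i$ and $b_i=2^i$. Otherwise there is a last
non-empty set $J_l$, and it is infinite. In that case make the same choice for
$i<l$, and split $J_l$ into finite intervals on which the $\ell_p$-norms of
$\{t_n\}$ are at most $2^l,2^{l-1},2^{l-2},\dots$ respectively. Take these numbers
as $b_l,b_{l+1},b_{l+2},\dots$.

In either case, for $n\in J_k$ the sum in~\eqref{block_bound} is at most
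$3\cdot2^k\le6T_n$. Hence $E_n\ge(4+1572\,T_n)^{-1}\ge c/T_n$.

(ii) Take $b_i=2^{1-i}$, and choose the $N_i$ so that $t_n\le b_i$ on $I_i$.
Then $E_n\ge1/528$.

(iii) Take $b_i=2^i$, and choose the $N_i$ so that $\omega_n\le2^{1-i}$ on $I_i$.
The sum in~\eqref{block_bound} is at most $4/\omega_n$, so
$E_n\ge\omega_n/1052$.
\end{proof}

\section{Proofs of Theorems~\ref{inverse} and~\ref{constant}}\label{proof_errors}

For $F,H\in X^*$ with $F\ne0$ we write
\[
\nu_F(H)=\sup\{H(g):g\in S_X\cap\ker F\}=\dist(H,\mathbb RF).
\]
If $\n{F}=F(x)=1$, then the decomposition $y=F(y)x+(y-F(y)x)$ shows that
\begin{equation}\label{nu}
\n{F-H}\le|1-H(x)|+(1+\n{x})\,\nu_F(H).
\end{equation}

In the next proof we obtain from the algorithm a convexity estimate at each point
of the dual sphere, and then pass to a uniform estimate by renorming. The passage
from pointwise to uniform moduli of power type goes back to Deville, Godefroy and
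Zizler~\cite{DGZ}; we include the short argument that we need.

\begin{proof}[Proof of Theorem~\ref{inverse}]
One direction is Theorem~\ref{thmB}. For the other, equip $X$ with a norm in which
the gAWCGA converges as stated. Then the WCGA converges with $t_n=n^{-1/p}$, so $X$
is reflexive by Theorem~\ref{main}(ii).

Let $F\in S_{X^*}$, and take $x\in S_X$ with $F(x)=1$. We claim that
$\nu_F(H)^p\le C_F(1-H(x))$ for some $C_F$ and all $H\in B_{X^*}$. Otherwise there
are $H_k\in B_{X^*}$ with
\[
1-H_k(x)<2^{-k}\nu_k^p,\qquad \nu_k=\nu_F(H_k)\in(0,1].
\]
Take $\D=S_X$ and $f=x$. For $k=1,2,\dots$ use the functional $H_k$ on
$\lceil\nu_k^{-p}\rceil$ consecutive steps $n$, with $t_n=\nu_k/2$ and
$\delta_{n-1}=2^{-k}\nu_k^p$. Let all other errors be zero. At every step we can
select $\phi_n\in\ker F$. Then $E_n=1$, so the remainder $f_n=x$ is admissible.
This realization diverges although $\sum\delta_n<\infty$ and $\sum t_n^p=\infty$,
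which proves the claim.

For $N\in\mathbb N$ let $A_N$ be the set of those $F\in S_{X^*}$ for which there is
an $x\in B_X$ with
\begin{equation}\label{exposed}
\n{F-H}^p\le N\,(F-H)(x)\qquad\text{for all }H\in B_{X^*}.
\end{equation}
By the claim and~\eqref{nu}, the sets $A_N$ cover $S_{X^*}$. They are closed because
$B_X$ is weakly compact. By Baire's theorem there are $N$, $F^0\in S_{X^*}$ and
$\epsilon>0$ such that $A_N$ contains all $F\in S_{X^*}$ with
$\n{F-F^0}\le\epsilon$.

Take $\gamma\in(0,1)$ with $2\gamma N\le\epsilon^p$, put $P=(1-\gamma)F^0$, and let
\[
B=\{R\in X^*:\n{P+R}\le1,\ \n{P-R}\le1\}.
\]
Then $\gamma B_{X^*}\subset B\subset B_{X^*}$, and $B$ is the unit ball of an
equivalent norm $|\cdot|$ on $X^*$. For $R\in B$, add the
inequalities~\eqref{exposed} with $F=F^0$ and $H=P\pm R$. This gives
$\n{F^0-(P+R)}^p\le2\gamma N\le\epsilon^p$.

Let $R_1,R_2\in B$, and write $(R_1+R_2)/2=\lambda R$ with $|R|=1$ and
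$0\le\lambda\le1$. After changing the signs of all three functionals if necessary,
we have $\n{P+R}=1$, and hence $P+R\in A_N$. Averaging~\eqref{exposed} with $F=P+R$
over $H=P+R_1$ and $H=P+R_2$, we get
\[
\br{\frac\gamma2|R_1-R_2|}^p\le\frac{\n{R-R_1}^p+\n{R-R_2}^p}{2}
\le N(1-\lambda)=N\br{1-\Big|\frac{R_1+R_2}2\Big|}.
\]
Thus $|\cdot|$ has modulus of convexity of power type $p$. Since $X$ is reflexive,
$|\cdot|$ is dual to an equivalent norm on $X$. By Lindenstrauss's duality
formula~\cite{Lind}, that norm has modulus of smoothness of power type $q$.
\end{proof}

Both counterexamples in Theorem~\ref{constant} use the following dictionary.

\begin{lemma}\label{slab}
Let $F\in X^*\setminus\{0\}$, $\alpha>0$ and $0<t<1$. There is a dictionary
$\D\supset S_X\cap\ker F$ such that $\nu_F(H)>t\sup_{\D}H$ for every $H\ne0$ with
$\nu_F(H)\ge\alpha\n{H}$.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $t(1+\gamma+\gamma/\alpha)<1$, and let
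\[
\D=\{g\in S_X:\dist(g,\ker F)<\gamma\}.
\]
This set is symmetric and spans $X$. For $g\in\D$ and $H$ as in the statement,
\[
H(g)\le(1+\gamma)\nu_F(H)+\gamma\n{H}\le(1+\gamma+\gamma/\alpha)\,\nu_F(H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{constant}]
We first prove sufficiency in both parts. Suppose that $E_n\to d>0$ in some
realization. Take $F\in S_{X^*}$ that vanishes at all $\phi_n$ and satisfies
$F(f)=d$. No subsequence of $\{F_n\}$ can converge to $F$ in norm. Indeed, with
$t'_n=0$ in part (i), we have
\[
t\sup_{\D}F_n-t'_{n+1}\le F_n(\phi_{n+1})\le\n{F_n-F},
\]
and such a subsequence would give $\sup_{\D}F=0$, that is, $F=0$.

If $X^*$ is separable, it follows that the method in which $F_n$ runs through a
dense sequence in $X^*$ converges. For the gAWCGA with errors tending to zero we
would have $F(f_n)=d$, $\n{f_n}\to d$ and $F_n(f_n)\to d$, so that $\n{F+F_n}\to2$.
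This is impossible if $X^*$ is locally uniformly rotund. In that case, therefore,
$E_n\to0$ and $f_n\to0$.

\smallskip\noindent\emph{Necessity in (i).}
Let $X^*$ be non-separable, and fix a greedy method. Take a linearly independent
sequence $\{y_k\}$ with dense span. Let $f=y_1$, and let $Q$ be the set of rational
linear combinations of the $y_k$. The method produces only countably many
functionals from the sequences $(f,\phi_1,\dots,\phi_n)$ in which all $\phi_j$ are
normalized elements of $Q$. Let $Z$ be the closed span of these functionals; then
$Z\ne X^*$.

The functionals that are rational at every $y_k$ are dense in $X^*$. To see this,
correct a given functional for $k=1,2,\dots$ by an arbitrarily small multiple of
a functional that vanishes at $y_1,\dots,y_{k-1}$ but not at $y_k$. We can
therefore choose $F\notin Z$ that is rational on $Q$ and satisfies $F(f)\ne0$.
The projection $y\mapsto y-F(y)f/F(f)$ maps $Q$ into itself, so $Q\cap\ker F$ is
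dense in $\ker F$.

Since $Z$ is closed and $F\notin Z$, there is an $\alpha>0$ with
$\nu_F(H)\ge\alpha\n{H}$ for all $H\in Z$. Take the dictionary from
Lemma~\ref{slab}. By induction, $F_{n-1}\in Z$ at every step, and
\eqref{selection} can be satisfied by a normalized element of $Q\cap\ker F$.
For this realization $E_n\ge|F(f)|/\n{F}>0$ for all $n$.

\smallskip\noindent\emph{Necessity in (ii).}
Suppose that $F\in S_{X^*}$ and $H_k\in B_{X^*}$ satisfy $\n{F+H_k}\to2$ and
$\n{F-H_k}\ge\epsilon>0$. Choose $x_k$ with $F(x_k)=1$, $\n{x_k}\to1$ and
$H_k(x_k)\to1$. By~\eqref{nu} we may assume that $\nu_F(H_k)\ge\epsilon/3$ for
all $k$. Take the dictionary from Lemma~\ref{slab} with $\alpha=\epsilon/3$, and let
$f=x_1$.

Suppose that $f_{2k-2}=x_k$. Use the functional $H_k$ at steps $2k-1$ and $2k$.
Select $\phi_{2k-1}\in S_X\cap\ker F$ with $H_k(\phi_{2k-1})>t\sup_{\D}H_k$, and keep
$f_{2k-1}=x_k$. Let $\phi_{2k}$ be the normalization of
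$\phi_{2k-1}+\lambda(x_{k+1}-x_k)$. This element lies in $\ker F$ and is admissible
if $\lambda>0$ is small. Then $x_{k+1}-x_k\in\Phi_{2k}$, and we take
$f_{2k}=x_{k+1}$.

Since $\Phi_n\subset\ker F$, we have $E_n\ge1$ for all $n$. We have thus constructed
a divergent realization of the gAWCGA with
\[
\eta_n=\n{f_n}-1\to0,\qquad \delta_n=1-F_n(f_n)/\n{f_n}\to0,
\]
and with all other errors equal to zero.
\end{proof}

\end{document}
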